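\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PS}{\mathcal{P}}
\newcommand{\RF}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dom}{\mathcal{D}}

\title{Beyond Pseudo-Substitutability: A Continuum of Maximal Domains for Pairwise Stability in Matching Markets with Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite many-to-many markets with contracts in which preferences are strict and each doctor--hospital pair signs at most one contract. Gui\~naz\'u et al.\ (2026) prove that pseudo-substitutable preferences guarantee a pairwise stable allocation, and state that they form a maximal domain. We show that they do not. Hospitals may have \emph{recall-free} preferences, a strictly larger class, and recall-free hospitals together with pseudo-substitutable doctors do form a maximal domain. We then study all domains that contain the substitutable preferences, apply to markets of every size, and ignore names and contracts that are never chosen. Continuum many of them are maximal under inclusion, and the intersection of these is exactly the pseudo-substitutable domain. Finally, it is undecidable whether a given preference can be added to the pseudo-substitutable domain, on both sides of the market, without losing the guarantee.
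\end{abstract}

\section{Introduction}

This paper asks how far preferences can depart from substitutability before pairwise stable allocations cease to exist. We work with finite many-to-many markets with contracts, strict preferences, and at most one signed contract for each doctor--hospital pair. Our main contribution is an explicit maximal domain for this model, together with a proof that there are continuum many maximal domains and that no algorithm can tell which enlargements of the substitutable domain preserve existence.

Our starting point is \citet{GJMNO}. They call a preference \emph{pseudo-substitutable} if it has a substitutable sub-preference, and they prove that such preferences guarantee pairwise stability (their Theorem~1). They also state that this domain is maximal (their Theorem~2 and Corollary~1). The existence theorem is correct, but the maximality statement is not. A hospital with two positions and four candidates is a counterexample (Example~\ref{ex:teams}).

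The reason is that pairwise stability does not require a hospital to hold its best set of offers. It only requires a set that the hospital cannot improve by dropping contracts and taking back at most one rejected offer. There may be several such sets, and the one that the hospital keeps may depend on the order in which offers arrive. We call a preference \emph{recall-free} if the hospital can always keep such a set without reversing a rejection. Stable allocations exist whenever hospitals are recall-free and doctors are pseudo-substitutable (Theorem~\ref{thm:exist}), and neither condition can be relaxed for even one agent (Theorem~\ref{thm:max}). It follows that the pseudo-substitutable preferences are exactly those that belong to every maximal domain (Corollary~\ref{cor:intersection}).

\subsection*{Why Maximal Domains Cannot Be Listed}

One might hope to complete these results with a list of all maximal domains. The obstacle is that, in a many-to-many market, \emph{both} members of a pair can rank the terms of their relationship differently depending on their other contracts. Either side alone can be given this freedom. When both have some of it, existence depends on how it is divided between them throughout the market.

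We show that this division can encode an arbitrary system of local constraints on bipartite graphs (Theorem~\ref{thm:simulation}). This has two consequences for domains that contain the substitutable preferences, cover markets of every size, and ignore names and contracts that are never chosen. First, continuum many of them are maximal under inclusion, even if both sides must face the same restriction (Theorem~\ref{thm:continuum}). Second, no algorithm decides whether the pseudo-substitutable domain still guarantees stability after one given preference is added to it on both sides (Theorem~\ref{thm:undecidable}).

\subsection*{Related literature}

Existence under substitutability goes back to \citet{GS} and \citet{KC}. For markets with contracts, see \citet{Fleiner}, \citet{HM} and \citet{KW}. Most work on maximal domains concerns corewise stability, which also excludes blocking by sets of contracts. In many-to-one markets, \citet{HK08} show that substitutability is not necessary, and weaker sufficient conditions are given by \citet{HK10}, \citet{HKom19} and \citet{HKW}. \citet{DE} show that weak substitutability is the maximal domain when preferences satisfy a density condition across populations. In many-to-many markets, substitutability is maximal when a pair may sign several contracts \citep{HKom17}, while \citet{BHZ} prove existence under weaker conditions when it may not. For pairwise stability in our model, the closest work is \citet{GJMNO}.

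Our proofs borrow several ideas. Imposing a condition only along offer processes comes from \citet{HKW}. Letting one party ignore the limit of one contract per pair, because the other party enforces it, comes from \citet{HKom19}. We use the fixed-point description of stability of \citet{Fleiner} and \citet{HM}, and the correspondence between matching markets and logical circuits of \citet{MS}. The rooted circuits of Section~\ref{sec:properties} are adapted from antimatroid theory \citep{Dietrich}. The undecidability proof uses the trellis automata of \citet{CGS}, in the spirit of the results of \citet{NS} on locally checkable labelings.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:rf} introduces recall-free preferences and the maximal domain that they define. Section~\ref{sec:family} studies the family of all maximal domains. Section~\ref{sec:position} compares our condition with earlier ones, and Section~\ref{sec:final} concludes. The longer proofs are in Appendices~\ref{app:max}--\ref{app:undecidable}.

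\section{Model and preliminaries}\label{sec:model}

A \emph{market} consists of finite sets of doctors $D$, hospitals $H$ and contracts $X$, and a preference profile $P$. Each contract has two parties, a doctor and a hospital. For $A\subseteq X$ and an agent $a$, let $A_a$ be the set of contracts in $A$ that involve $a$. A subset of $X_a$ is \emph{feasible} if it has at most one contract with each counterpart, and $P_a$ is a strict linear order on the feasible subsets of $X_a$. We write $Y+x$ for $Y\cup\{x\}$. When listing a preference we omit braces, and unlisted sets are ranked below $\emptyset$.

For any set $A$, feasible or not, $C_a(A)$ is the best feasible subset of $A_a$. A set $Y\subseteq X_a$ is \emph{acceptable} if $C_a(Y)=Y$. The preference is \emph{substitutable} if $C_a(A)\cap A'\subseteq C_a(A')$ whenever $A'\subseteq A$. Equivalently, the set of rejected contracts grows with the set of contracts on offer.

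An \emph{allocation} is a set $Y\subseteq X$ with every $Y_a$ feasible. A contract $x\notin Y$ \emph{blocks} $Y$ if $x\in C_a(Y+x)$ for both of its parties $a$. The allocation is \emph{(pairwise) stable} if every $Y_a$ is acceptable and no contract blocks it. The set of stable allocations is $S(P)$.

\begin{definition}[\citealp{GJMNO}]
A preference $P'_a$, with choice function $C'_a$, is a \textbf{sub-preference} of $P_a$ if every set $Y$ that is acceptable under $P'_a$ has two properties: it is acceptable under $P_a$, and, for $x\notin Y$, $x\in C_a(Y+x)$ implies $x\in C'_a(Y+x)$. A preference is \textbf{pseudo-substitutable} if it has a substitutable sub-preference. We denote the class of these preferences by $\PS$.
\end{definition}

If $P'$ arises from $P$ by replacing some preferences with sub-preferences, the definition gives at once
\begin{equation}\label{eq:sub}
S(P')\subseteq S(P).
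\end{equation}
This is Proposition~1 of \citet{GJMNO}.

\begin{definition}
Let $Y\subseteq A\subseteq X_a$. The set $Y$ is a \textbf{local choice} from $A$ if it is acceptable and $x\notin C_a(Y+x)$ for all $x\in A\setminus Y$. The set of local choices from $A$ is $L_a(A)$.
\end{definition}

Equivalently, $Y$ is feasible and no feasible $Y'\subseteq A$ with $|Y'\setminus Y|\le1$ is preferred to $Y$. In particular, $C_a(A)\in L_a(A)$. More generally, $C'_a(A)\in L_a(A)$ for every sub-preference $P'_a$.

Given an allocation $Y$, a contract $x$ between $a$ and $a'$ is \emph{available to $a$} if $x\in C_{a'}(Y+x)$. At a stable allocation, every agent signs a local choice from the contracts available to it.

We now make the notion of a domain precise. A contract is \emph{relevant} for $P_a$ if it belongs to some acceptable set. An irrelevant contract is never chosen, so deleting a contract that is irrelevant for either party does not change $S(P)$. Two preferences are \emph{copies} if some bijection between their relevant contracts preserves the relation of having the same counterpart and carries one choice function to the other.

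\begin{definition}\label{def:domain}
A \textbf{domain} is a pair $(\Dom_H,\Dom_D)$ of classes of preferences, one for hospitals and one for doctors, each containing all substitutable preferences and closed under copies. It is \textbf{symmetric} if $\Dom_H=\Dom_D$. It \textbf{guarantees stability} if every market with preferences in the domain has a stable allocation. A domain that guarantees stability is
\begin{enumerate}[(i)]
\item \textbf{maximal} if no strictly larger domain does;
\item \textbf{strongly maximal} if, for every preference that it excludes on either side, there is a market with no stable allocation in which one agent on that side has this preference and all other agents have preferences in the domain.
\end{enumerate}
\end{definition}

Strong maximality implies maximality, and it is the notion used by \citet{GJMNO}.

\section{Recall-free preferences}\label{sec:rf}

In this section we enlarge the pseudo-substitutable class on one side of the market and show that the resulting domain is strongly maximal.

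Consider an agent $a$ who receives offers one at a time. A \emph{schedule} for $a$ specifies, for each counterpart, a linear order on the contracts between them. A \emph{position} is a pair $(A,R)$ with $R\subseteq A\subseteq X_a$ such that, for each counterpart, its contracts in $A$ and its contracts in $R$ are initial segments of its order, and at most one of its contracts lies in $A\setminus R$. Contracts in $A$ are \emph{offered}, those in $R$ are \emph{rejected}, and those in $A\setminus R$ are \emph{held}. The position is \emph{settled} if $A\setminus R\in L_a(A)$. Note that if $(A,R)$ is a position and $R\subseteq R'\subseteq A$, then $(A,R')$ is a position.

A family $\W$ of settled positions is \emph{closed} if, whenever $(A,R)\in\W$, $x\notin A$ and $(A+x,R)$ is a position, there is $R'\supseteq R$ with $(A+x,R')\in\W$.

\begin{definition}
A preference is \textbf{recall-free} if, for every schedule, some closed family of settled positions contains $(\emptyset,\emptyset)$. We denote the class of these preferences by $\RF$.
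\end{definition}

The class $\RF$ is closed under copies, because irrelevant contracts can be scheduled last and can always be rejected on arrival. So is $\PS$, because irrelevant contracts are also irrelevant for every sub-preference.

\begin{example}\label{ex:teams}
A hospital has two positions and one contract with each of four doctors. The contracts form two teams, $xy$ and $zw$, which it prefers to mixed pairs:
\[
P_h:\ xy,\ zw,\ xz,\ xw,\ yz,\ yw,\ x,\ y,\ z,\ w,\ \emptyset .
\]
The hospital can hold the first two offers, keep the only complete team when the third arrives, and reject the fourth. All the resulting positions are settled. In particular, $zw$ is a local choice from $\{x,y,z,w\}$, because moving to $xy$ takes two new contracts. Hence $P_h$ is recall-free.

Suppose that $P_h$ had a substitutable sub-preference, with choice function $C'$. The only local choice from three contracts is the team among them, so $C'$ rejects each contract from some triple. By substitutability, $C'(\{x,y,z,w\})=\emptyset$, which is not a local choice. Hence $P_h$ is not pseudo-substitutable.\hfill$\Diamond$
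\end{example}

\begin{proposition}\label{prop:inclusion}
$\PS\subsetneq\RF$.
\end{proposition}
\begin{proof}
Let $C'$ be the choice function of a substitutable sub-preference, and fix a schedule. The positions of the form $(A,A\setminus C'(A))$ are settled and include $(\emptyset,\emptyset)$. They form a closed family because $A\setminus C'(A)$ grows with $A$. The inclusion is strict by Example~\ref{ex:teams}.
\end{proof}

Our first theorem therefore strictly extends the existence theorem of \citet{GJMNO}.

\begin{theorem}\label{thm:exist}
If every hospital's preference is recall-free and every doctor's preference is pseudo-substitutable, then $S(P)\neq\emptyset$.
\end{theorem}
\begin{proof}
By \eqref{eq:sub}, we may assume that doctors' preferences are substitutable. For each hospital $h$, schedule its contracts with each doctor according to her ranking of singletons, best first. Let $\W_h$ be a closed family for this schedule that contains $(\emptyset,\emptyset)$. Starting from $A=R=\emptyset$, we maintain sets $R\subseteq A\subseteq X$ with
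\[
(A_h,R_h)\in\W_h\ \text{ for all }h,\qquad (A\setminus R)_d\subseteq C_d(X\setminus R)\ \text{ for all }d .
\]
Suppose that $x\in C_d(X\setminus R)\setminus A$ is a contract between $d$ and $h$. If $y\notin R$ is another contract between them, substitutability gives $x\in C_d(\{x,y\})$. As $\{x,y\}$ is infeasible, $d$ prefers $x$ to $y$. So $x$ is the first contract of this pair outside $R$. Since $x\notin A$, the hospital holds no contract of $d$, and $(A_h+x,R_h)$ is a position. Add $x$ to $A$ and enlarge $R_h$ so as to return to $\W_h$. The condition on doctors persists by substitutability.

After at most $|X|$ steps no such $x$ remains. Then $Y=A\setminus R$ satisfies $Y_d=C_d(X\setminus R)$ and $Y_h\in L_h(A_h)$ for all $d$ and $h$. So all these sets are acceptable, no hospital wants to add a contract in $R$, and no doctor wants to add one outside $A$. Thus $Y\in S(P)$.
\end{proof}

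In particular, a market that consists of the hospital of Example~\ref{ex:teams} and any pseudo-substitutable agents has a stable allocation. This contradicts Theorem~2 and Corollary~1 of \citet{GJMNO}.\footnote{Their proof works with a minimal sub-preference of the hospital's preference and argues that $S(P')=\emptyset$. The inclusion \eqref{eq:sub} does not allow one to conclude that $S(P)=\emptyset$.} The next theorem shows that the enlarged domain does have the property they sought.

\begin{theorem}\label{thm:max}
The domain $(\RF,\PS)$ is strongly maximal. By symmetry, so is $(\PS,\RF)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

\begin{corollary}\label{cor:intersection}
The intersection of all maximal domains is $(\PS,\PS)$.
\end{corollary}
\begin{proof}
Every domain contains the substitutable preferences. By \eqref{eq:sub}, adding $\PS$ to both sides of a domain therefore preserves the guarantee, so every maximal domain contains $(\PS,\PS)$. The two domains of Theorem~\ref{thm:max} intersect in $(\PS,\PS)$.
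\end{proof}

\subsection{A test for pseudo-substitutability}\label{sec:properties}

The doctors' half of Theorem~\ref{thm:max} rests on a description of $\PS$ that does not refer to sub-preferences.

A \emph{circuit} of $P_a$ is an inclusion-minimal subset $Z$ of $X_a$ that is not acceptable. A local choice $Y$ from $Z$ must omit some contract $z$. It cannot omit two, since $Y+z$ would then be acceptable. Hence $Y+z=Z$ and $Y=C_a(Z)$. So a circuit has exactly one local choice, which omits exactly one contract, the \emph{root} of the circuit.

For $A\subseteq X_a$, let $K(A)$ be the set obtained from $A$ by deleting the roots of all circuits contained in $A$. It contains no circuit, so all its subsets are acceptable. Consequently,
\begin{equation}\label{eq:kernel}
\text{no proper subset of $K(A)$ is a local choice from $A$.}
\end{equation}

\begin{proposition}\label{prop:circuits}
$P_a$ is pseudo-substitutable if and only if $K(A)\in L_a(A)$ for every $A\subseteq X_a$.
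\end{proposition}
\begin{proof}
Let $C'$ come from a substitutable sub-preference. Since $C'$ selects local choices, it rejects the root from every circuit. Substitutability gives $C'(A)\subseteq K(A)$, and \eqref{eq:kernel} gives $K(A)=C'(A)\in L_a(A)$.

Conversely, suppose that $K(A)\in L_a(A)$ for all $A$. By construction $K$ is substitutable. It is also consistent, that is, $K(A)\subseteq A'\subseteq A$ implies $K(A')=K(A)$. Indeed, $K(A)$ is a subset of $K(A')$ and a local choice from $A'$, so \eqref{eq:kernel} applies. Hence $K$ is path independent: $K(A\cup A')=K(K(A)\cup A')$. On the sets with $K(Y)=Y$, which are feasible, put $Y\succeq Y'$ when $K(Y\cup Y')=Y$. By path independence this is a partial order \citep{Blair}. By consistency, $K(A)$ is the greatest of these sets inside $A$. Extend $\succeq$ to a linear order and rank all other feasible sets last. The resulting preference $P'_a$ has choice function $K$, so it is substitutable.

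Finally, let $K(Y)=Y$. Then $Y$ is acceptable under $P_a$. If $x\notin K(Y+x)$, consistency gives $Y=K(Y+x)\in L_a(Y+x)$, so $x\notin C_a(Y+x)$. Thus $P'_a$ is a sub-preference of $P_a$.
\end{proof}

\section{The family of maximal domains}\label{sec:family}

In this section we show that the two domains of Theorem~\ref{thm:max} are far from the only maximal ones. The tool is a translation of constraints on graphs into preferences.

\begin{definition}
Fix an integer $N\ge2$. An \textbf{$N$-rule} is a nonempty set $Q\subseteq\{0,\dots,N\}^r$, for some $r\ge1$. Its coordinates are called \emph{ports}. A \textbf{network} over a family $\Q$ of $N$-rules is a finite simple bipartite graph in which each vertex carries a rule from $\Q$ and each edge uses one port at each of its ends. No port is used twice, and ports may be left unused. A \textbf{solution} selects, for each vertex, a vector from its rule so that the two entries on every edge add up to $N$. The family $\Q$ is \textbf{solvable} if every network over it has a solution.
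\end{definition}

\begin{theorem}\label{thm:simulation}
From $N$ and an $N$-rule $Q$ one can compute a preference $P^Q$ with the following property. For a family $\Q$ of $N$-rules, finite or infinite, let $\Dom(\Q)$ be the symmetric domain that consists of $\PS$ and the copies of the preferences $P^Q$ with $Q\in\Q$. Then $\Dom(\Q)$ guarantees stability if and only if $\Q$ is solvable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:simulation}.
\end{proof}

Turning a network into a market is the easier half. The other half must cover \emph{every} market in the domain, including markets that match up the contracts of the new agents in unintended ways or connect them through arbitrary pseudo-substitutable agents.

\begin{theorem}\label{thm:continuum}
There are exactly $2^{\aleph_0}$ maximal domains. There are also exactly $2^{\aleph_0}$ domains that are maximal among the symmetric domains that guarantee stability.
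\end{theorem}
\begin{proof}
Up to copies there are countably many preferences, which gives the upper bounds.

For the lower bounds take $N=7$ and $\lambda\in(0,1)$. For every $r\ge1$, let $\Q_\lambda$ contain two rules:
\begin{itemize}
\item a \emph{red} rule: the vectors in $\{0,2,3,7\}^r$ with at most $\lceil\lambda r\rceil$ entries equal to $2$;
\item a \emph{blue} rule: the vectors in $\{1,4,5,6\}^r$ with at most $\lceil(1-\lambda)r\rceil$ entries equal to $4$.
\end{itemize}
Call these bounds the \emph{capacities}. Red--red edges can take the entries $(0,7)$, blue--blue edges $(1,6)$, and unused ports $0$ or $1$, none of which uses capacity. A red--blue edge must take $(2,5)$ or $(3,4)$, so it must be charged to one of its two ends.

Let $F$ be a set of red--blue edges in a network over $\Q_\lambda$. Its red ends have at least $|F|$ ports in total, and so do its blue ends. Their total capacity is therefore at least $\lambda|F|+(1-\lambda)|F|=|F|$. By Hall's marriage theorem, all red--blue edges can be charged within capacity. So $\Q_\lambda$ is solvable.

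Now let $\lambda<\lambda'$. In the complete bipartite graph $K_{r,r}$, put the $r$-port red rule of $\Q_\lambda$ on one side and the $r$-port blue rule of $\Q_{\lambda'}$ on the other. The total capacity is at most $r(\lambda r+(1-\lambda')r+2)$, which is less than $r^2$ for large $r$. So $\Q_\lambda\cup\Q_{\lambda'}$ is not solvable.

By Theorem~\ref{thm:simulation}, each $\Dom(\Q_\lambda)$ guarantees stability, and no domain that contains two of them does. Markets are finite, so the guarantee passes to unions of chains of domains. By Zorn's lemma, each $\Dom(\Q_\lambda)$ lies in a maximal domain, and also in one that is maximal among symmetric domains. In both cases, different values of $\lambda$ give different domains.
\end{proof}

By \eqref{eq:sub}, each of these symmetric domains contains $(\PS,\PS)$. So pseudo-substitutability is not maximal even if the same restriction must be imposed on both sides and any number of agents may use an added preference. The last theorem shows that no computable criterion identifies the preferences that can be added in this way.

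\begin{theorem}\label{thm:undecidable}
No algorithm decides, given a preference over a finite set of contracts, whether the symmetric domain consisting of $\PS$ and the copies of that preference guarantees stability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:undecidable}.
\end{proof}

By \eqref{eq:sub}, the same holds with the substitutable preferences in place of $\PS$.

\section{Positioning Recall-Free Preferences within the Literature}\label{sec:position}

The conditions below were designed for corewise stability. We compare them with ours as classes of preferences only, since our conclusions concern pairwise stability.

\subsection{Relationship to the Observable Substitutability Domain}

\citet{HKW} call a sequence of offers \emph{observable} if each offer comes from a doctor who has no contract in the hospital's choice from the earlier offers. A preference is \emph{observably substitutable} if the rejected set grows along every observable sequence.

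Such a preference is recall-free. For a given schedule, take the positions of the form $(A,A\setminus C_h(A))$ in which $A$ is the set of offers of an observable sequence. If $(A,R)$ is one of them and $(A+x,R)$ is a position with $x\notin A$, then the doctor of $x$ has no held contract. The extended sequence is thus observable, and the family is closed.

The inclusion is strict. With one contract per pair, every sequence of distinct offers is observable and the condition reduces to substitutability, which fails in Example~\ref{ex:teams}. Substitutable completability and unilateral substitutability imply observable substitutability \citep[see][Section~1.1]{HirKas}, so $\RF$ contains these classes as well as $\PS$.

\subsection{Relationship to Substitutability across Doctors}

\citet{BHZ} also study a weakly observable version of substitutability \emph{across doctors}. It allows a hospital to go back to a rejected contract with a doctor whom it currently employs. Their existence theorem for this condition requires substitutable and size-monotone doctors, and they show that size monotonicity is essential. Our domains admit every substitutable doctor, so that theorem and Theorem~\ref{thm:exist} cover different markets.

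\section{Final Remarks}\label{sec:final}

Pseudo-substitutability has a precise place in the theory. It describes the preferences that can be added to every domain without losing existence, and it is the exact requirement on one side when the other side may be any recall-free agent. It is not itself a maximal domain, and no largest domain exists.

Two limits of our analysis should be noted. First, the domains of Theorem~\ref{thm:continuum} are obtained from Zorn's lemma. They are maximal under inclusion, and we do not know how many strongly maximal domains there are. Second, the constructions of Section~\ref{sec:family} use agents on both sides who have several counterparts and several possible contracts with the same counterpart. We do not claim those results for many-to-one markets or for markets without contracts. By contrast, Theorems~\ref{thm:exist} and~\ref{thm:max} remain true for many-to-many markets with at most one contract per pair, because their proofs never add a second contract to a pair.

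\appendix

\section{Appendix: Proof of Theorem \ref{thm:max}}\label{app:max}

We begin with three constructions that are also used in Appendix~\ref{app:simulation}.

\paragraph{Layered preferences.}
Partition $X_a$ into ordered \emph{blocks}, with all contracts that have the same counterpart in one block. For each block, specify a strict ranking of its feasible subsets, which may depend on the contracts held in earlier blocks. The \emph{layered preference} compares two feasible sets in the first block in which they differ. The choice $C_a(A)$ is then found block by block. Ties left open in the descriptions below are broken in a fixed way.

\begin{lemma}\label{lem:layer}
Under a layered preference, $Y\in L_a(A)$ if and only if, in every block $E$, the set $Y\cap E$ is a local choice from $A\cap E$ under the ranking determined by $Y$.
\end{lemma}
\begin{proof}
If a feasible $Y'\subseteq A$ with $|Y'\setminus Y|\le1$ is preferred to $Y$, the condition fails in the first block where they differ. Conversely, an improvement in one block, with the other blocks unchanged, is an improvement of $Y$.
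\end{proof}

\paragraph{Relays.}
Let $y$ be a contract of agent $a$ and $y'$ a contract of agent $a'$, possibly with $a=a'$, whose other parties are not yet specified. Put $n=2$ if $a$ and $a'$ are on opposite sides, and $n=3$ otherwise. A \emph{relay from $y$ to $y'$} consists of new agents $a_1,\dots,a_n$, on alternating sides, with the substitutable preferences
\[
P_{a_j}:\ z_{j-1},\ z_j,\ \emptyset .
\]
Here $z_0=y$, $z_n=y'$, and for $1\le j<n$ the new contract $z_j$ joins $a_j$ and $a_{j+1}$.

At a stable allocation, $y$ is available to $a$. For $1\le j<n$, the contract $z_j$ is the first choice of $a_{j+1}$, so it is signed exactly when $z_{j-1}$ is not. Finally, $y'$ is available to $a'$ exactly when $z_{n-1}$ is not signed. Therefore:
\begin{itemize}
\item if $a$ and $a'$ are on opposite sides, $y'$ is available to $a'$ if and only if $y$ is signed;
\item if they are on the same side, $y'$ is available to $a'$ if and only if $y$ is not signed.
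\end{itemize}
Whenever we leave the other party of a contract unspecified, it is a new agent who has only that contract and finds it acceptable. Such a contract is always available.

\paragraph{Selectors.}
Let $O$ be a finite set and $\mathcal V\subseteq2^O$. Take contracts with pairwise distinct counterparts,
\[
B=\{b,b',b''\}\cup\{b_j,b'_j:j\in O\},\qquad J=B\cup\{s,t\},
\]
and for $v\subseteq O$ put $J_v=\{s,b,b'\}\cup\{b_j,b'_j:j\notin v\}$. The \emph{selector for $\mathcal V$} is the ranking
\[
J,\quad \text{the sets }J_v\ (v\in\mathcal V),\quad st,\quad s,\quad B,\quad \text{the other proper subsets of }B+t,
\]
where each of the two groups is ordered by decreasing size.

\begin{lemma}\label{lem:selector}
The selector has the following properties.
\begin{enumerate}[(a)]
\item If $A\subsetneq B+t$, then $A$ is a local choice from $A$.
\item The only local choice from $B+t$ is $B$.
\item If $s\in A\subseteq J$, then $A\cap\{s,t\}$ is a local choice from $A$.
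\item $J$ is a local choice from $J$. The local choices from $J$ that omit $t$ are exactly the sets $J_v$ with $v\in\mathcal V$.
\item Suppose that the selector ranks a block of a layered preference, and that there is a relay from $t$ to $s$. At a stable allocation at which all of $B$ is available, the agent signs in this block a set $J_v$ with $v\in\mathcal V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold because $B+t$ is a circuit with root $t$. Part (c) holds because every set ranked above $st$ contains both $b$ and $b'$.

For (d), note first that $J$ is the best set. It has at least two contracts outside $J_v$, namely $b''$ and $t$. A set $J_{v'}\ne J_v$ with at most one contract outside $J_v$ is a proper subset of $J_v$, and so is ranked lower. Hence $J_v$ is a local choice for $v\in\mathcal V$. The other acceptable sets that omit $t$ are $\{s\}$, which is beaten by $\{s,t\}$, and the subsets of $B$, which are beaten by $\{s\}$.

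For (e), the relay makes $t$ available. If $t$ were signed, $s$ would be unavailable, contradicting (b). So $t$ is not signed, all of $J$ is available, and (d) applies.
\end{proof}

Let $I$ and $O$ be finite sets. Call $G\subseteq2^I\times2^O$ \emph{progressive} if it contains a pair $(\emptyset,v)$ and if, whenever $(u,v)\in G$ and $u\subseteq u'\subseteq I$, there is $v'\supseteq v$ with $(u',v')\in G$. The \emph{controller for $G$} is a hospital with a layered preference, all of whose contracts have distinct counterparts. Its first blocks are single acceptable contracts $e_i$, $i\in I$. Its last block is the selector for $\{v:(u,v)\in G\}$, where $u$ is the set of $i$ such that it holds $e_i$. We always attach a relay from $t$ to $s$.

\begin{lemma}\label{lem:controller}
If $G$ is progressive, the controller is recall-free. At a stable allocation at which all of $B$ is available, there is $(u,v)\in G$ such that $e_i$ is available exactly when $i\in u$, and $b_j$ is signed exactly when $j\notin v$.
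\end{lemma}
\begin{proof}
The second claim follows from Lemmas~\ref{lem:layer} and~\ref{lem:selector}(e). For the first, take the positions $(A,R)$ in which every offered $e_i$ is held and the held part of $J$ is of one of four kinds:
\begin{enumerate}[(1)]
\item $A\cap J$, where $A\cap J\subsetneq B+t$;
\item $B$, where $A\cap J=B+t$;
\item $A\cap\{s,t\}$, where $s\in A$;
\item $J_v$, where $J\subseteq A$ and $(\{i:e_i\in A\},v)\in G$.
\end{enumerate}
These positions are settled by Lemmas~\ref{lem:layer} and~\ref{lem:selector}. An offer in $J$ leads from kind (1) to kind (1), (2) or (3), from kind (3) to kind (3), and from kind (2) to kind (4), where $v$ exists because $G$ is progressive. An offer $e_i$ needs no rejection in kinds (1)--(3), and in kind (4) we pass to a suitable $v'\supseteq v$. No rejection is ever reversed, so the family is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
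The domain guarantees stability by Theorem~\ref{thm:exist}. There are two kinds of excluded preferences.

\medskip\noindent\textbf{Case 1: the preference of hospital $h$ is not recall-free.}
Fix a schedule for which the definition fails, and let $\W$ be the union of all closed families. Then $\W$ is closed and $(\emptyset,\emptyset)\notin\W$. Call a position $(A,R)$ \emph{lost} if there is no $R'\supseteq R$ with $(A,R')\in\W$. The position $(\emptyset,\emptyset)$ is lost, and a lost position stays lost when more of its offers are rejected. If $(A,R)$ is lost and settled, then $(A+x,R)$ is a lost position for some $x\notin A$, since otherwise $\W\cup\{(A,R)\}$ would be closed.

Take $I=O=X_h$ and
\[
G=\{(u,v):\ (v,v\cap u)\text{ is a position that is lost and not settled}\}.
\]
To prove that $G$ is progressive, it suffices to show that for every lost $(A,R)$ and every $u\supseteq R$ there is $v\supseteq A$ with $(u,v)\in G$. The position $(A,A\cap u)$ is lost, so there is a maximal $v\supseteq A$ such that $(v,v\cap u)$ is a lost position. If this position were settled, some $(v+x,v\cap u)$ with $x\notin v$ would be a lost position. Then so would $(v+x,(v+x)\cap u)$, contradicting maximality.

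We now build the market. Let $d$ be a counterpart of $h$, with scheduled contracts $x_1,\dots,x_k$. Give her new contracts $p_x$ and $w_x$ for each $x\in\{x_1,\dots,x_k\}$, and a layered preference whose first block is ranked
\[
p_{x_1},\ x_1,\ p_{x_2},\ x_2,\ \dots,\ p_{x_k},\ x_k,\ \emptyset .
\]
Each $w_{x_j}$ forms a later block, and is acceptable exactly when she holds none of $p_{x_1},x_1,\dots,p_{x_j},x_j$. She rejects a contract in the first block exactly when an earlier one is on offer. She rejects $w_{x_j}$ exactly when one of $p_{x_1},x_1,\dots,p_{x_j},x_j$ is on offer. Her preference is therefore substitutable. Add the controller for $G$ and, for each $x\in X_h$, relays from $w_x$ to $e_x$ and from $b_x$ to $p_x$. All agents other than $h$ are in the domain.

Suppose that $Y$ is stable, and let $(u,v)\in G$ be given by Lemma~\ref{lem:controller}. These relays join opposite sides. So $p_x$ is available exactly when $x\notin v$, and $x\in u$ exactly when $w_x$ is signed. Each doctor $d$ signs the first available contract of her list, if there is one. Hence $x_j\in u$ exactly when $p_{x_1},x_1,\dots,p_{x_j},x_j$ are all unavailable to her. In particular $u\subseteq v$, so $(v,u)$ is a position that is not settled.

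If all scheduled contracts of $d$ lie in $u$, she signs none of them. Otherwise let $x$ be the first one outside $u$. She signs $p_x$ if $x\notin v$, and $x$ if $x\in v$. Since $(v,u)$ is a position, $v$ contains none of her later contracts. Therefore $Y_h=v\setminus u$. This set is acceptable to $h$. Each $x\in u$ is unavailable to its doctor, which means that $x\notin C_h(Y+x)$. So $(v,u)$ is settled, a contradiction.

\medskip\noindent\textbf{Case 2: the preference of doctor $d$ is not pseudo-substitutable.}
By Proposition~\ref{prop:circuits}, there is $A\subseteq X_d$ with $K(A)\notin L_d(A)$. Put $I=A\setminus K(A)$. By \eqref{eq:kernel}, every local choice from $A$ meets $I$. For each $i\in I$, fix a circuit $Z^i\subseteq A$ with root $i$. With $O=X_d$, the relation
\[
G=\{(\emptyset,X_d\setminus A)\}\cup\{(u,X_d\setminus Z^i):\ i\in u\subseteq I\}
\]
is progressive.

Let $h$ be a counterpart of $d$, and let $E$ be the set of contracts between them. Give $h$ new contracts $p_x,q_x,w_x,w'_x$ for each $x\in E$, and the following layered preference.
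\begin{itemize}
\item First come the contracts $p_x$ and $q_x$, each an acceptable block of its own.
\item Next comes the block $E$. Here $x$ is acceptable exactly when $p_x$ is not held. Acceptable contracts $x$ for which $q_x$ is not held rank above those for which it is.
\item Last come the contracts $w_x$ and $w'_x$, each a block of its own. They are acceptable exactly when neither $x$ nor $p_x$ is held.
\end{itemize}
This preference is recall-free. Indeed, let $h$ reject an offered $x\in E$ when $p_x$ has been offered, reject an offered $w_x$ or $w'_x$ when $x$ or $p_x$ has been offered, and reject nothing else. The rejected set grows with the offered set. At a position with these rejections, at most one contract of $E$ is held and the rejected ones are unacceptable in their blocks. The position is thus settled by Lemma~\ref{lem:layer}.

Add the controller for $G$. Add relays from $b_x$ to $p_x$ and from $w_x$ to $q_x$ for $x\in X_d$, and from $w'_i$ to $e_i$ for $i\in I$. All agents other than $d$ are in the domain.

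Suppose that $Y$ is stable, and let $(u,v)\in G$ be given by Lemma~\ref{lem:controller}. These relays join hospitals to hospitals. So $p_x$ is signed exactly when $x\in v$, $q_x$ is signed exactly when $x\in Y\cup v$, and $u=I\cap(Y\cup v)$. No contract of $v$ is signed. An unsigned $x\in X_d\setminus v$ is acceptable in its block. It also ranks above any signed $y$ in that block, because $q_y$ is held and $q_x$ is not. So $x$ is available to $d$, and it follows that $Y_d\in L_d(X_d\setminus v)$.

If $u=\emptyset$, then $X_d\setminus v=A$, so $Y_d$ meets $I$ and $u\ne\emptyset$, a contradiction. Otherwise $X_d\setminus v=Z^i$ for some $i\in u$. Since $i\notin v$, we have $i\in Y_d$. But the local choice from $Z^i$ omits its root $i$, again a contradiction.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:simulation}}\label{app:simulation}

A \emph{link} is a set of $4N+1$ contracts with one counterpart, numbered by the \emph{terms} $0,1,\dots,4N$. Let $\Omega=\{1,\dots,4N\}$. Terms $1,\dots,N$ are \emph{heavy} and weigh $3$. The other terms in $\Omega$ are \emph{light} and weigh $1$, so $\Omega$ weighs $6N$. For $c\in\{0,\dots,N\}$, let $\T_c$ consist of the subsets of $\Omega$ that weigh more than $3N$, together with those that weigh exactly $3N$ and have exactly $c$ heavy terms. Two disjoint sets of weight at least $3N$ partition $\Omega$ and weigh exactly $3N$ each. Hence
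\begin{equation}\label{eq:disjoint}
T\in\T_c,\quad T'\in\T_{c'},\quad T\cap T'=\emptyset\qquad\Longrightarrow\qquad c+c'=N .
\end{equation}
The \emph{default order} on a link is $0,1,\dots,4N,\emptyset$. For $T\subseteq\Omega$, the \emph{$T$-order} moves the terms in $T$ to the top, keeping their relative order.

\paragraph{The preference $P^Q$.}
Let $Q\subseteq\{0,\dots,N\}^r$. A \emph{mode} is a tuple $(T_1,\dots,T_r)$ for which some $c\in Q$ has $T_\ell\in\T_{c_\ell}$ for all $\ell$. The preference $P^Q$ is layered as follows.
\begin{itemize}
\item The first block is the selector in which $O$ is the set of modes and $\mathcal V$ consists of the singletons. The agent is \emph{in mode $m$} if it holds exactly $J_{\{m\}}$ in this block.
\item Next come $r$ links, one for each port. In mode $(T_1,\dots,T_r)$, link $\ell$ is ranked by the $T_\ell$-order. If the agent is in no mode, every link has the default order.
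\item The last block is a single contract $o$. It is acceptable unless the agent holds term $0$ of every link.
\end{itemize}

In an arbitrary market, two such agents may share only part of a link and may number the shared contracts differently. The next lemma shows that this never creates a new obstacle. For an agent with a given set $T$, say that $y$ \emph{threatens} $x$ if $y$ ranks above $x$ in the default order or in the $T$-order.

\begin{lemma}\label{lem:link}
Let two agents number a nonempty set $F$ of contracts by injections $\mu,\nu:F\to\{0,\dots,4N\}$, and let $c+c'=N$. There are $T\in\T_c$ for the first agent, $T'\in\T_{c'}$ for the second, and $x\in F$, such that no $y\in F$ threatens $x$ for both agents.
\end{lemma}
\begin{proof}
The set $\Omega$ belongs to every $\T_c$. If $\mu(x)\ne0$ and $T=\Omega$, the first agent's threats to $x$ are the $y$ with $\mu(y)<\mu(x)$. If $\mu(x)=0$, they are the $y$ with $\mu(y)\in T$. The same holds for the second agent.

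Say that $y$ \emph{dominates} $x$ if $\mu(y)<\mu(x)$ and $\nu(y)<\nu(x)$. If some undominated $x$ has $\mu(x)\ne0$ and $\nu(x)\ne0$, take it with $T=T'=\Omega$. If one numbering omits $0$, take $T=T'=\Omega$ and the contract that minimizes that numbering. Two cases remain.

\medskip\noindent\textbf{Case 1: some $x$ has $\mu(x)=\nu(x)=0$.}
Add dummy contracts to $F$ so that $\mu$ and $\nu$ become bijections. It suffices to divide $F\setminus\{x\}$ between the agents so that their shares, in their own numberings, lie in $\T_c$ and $\T_{c'}$. If the same contracts are heavy for both, give the first agent $c$ heavy and $3(N-c)$ light contracts, and give the second agent the rest.

Otherwise, $k\ge1$ contracts are heavy only for the second agent. Give the first agent its $N$ heavy contracts and one of the $3N-k\ge2N$ contracts that are light for both. This share weighs $3N+1$. The remaining $3N-1$ contracts weigh $3N-1+2k>3N$ for the second agent.

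\medskip\noindent\textbf{Case 2: the only undominated contracts are $x\ne x'$, with $\mu(x)=0$ and $\nu(x')=0$.}
Put $i=\mu(x')$ and $j=\nu(x)$. By symmetry, assume that $j\le i$. The set $U=\{y\in F:\nu(y)<j\}$ has at most $i$ elements. A contract $y\in U$ is neither $x$ nor dominated by $x$. So it is $x'$ or is dominated by $x'$, and $\mu(y)\ge i$.

Weights are nonincreasing on $\Omega$, so $\mu(U)$ weighs at most as much as $\{i,\dots,2i-1\}\cap\Omega$. If $i\le N$, this set has at most $N$ terms, of which $\min\{i,N-i+1\}\le(N+1)/2$ are heavy, so it weighs at most $2N+1$. If $i>N$, it has $\min\{i,4N-i+1\}\le2N$ terms, all light. Since $N\ge2$, the weight is below $3N$ in both cases. Take $T=\Omega\setminus\mu(U)\in\T_c$ and $T'=\Omega$. The second agent's threats to $x$ lie in $U$, and the first agent's lie outside $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simulation}]
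\textbf{If $\Dom(\Q)$ guarantees stability, then $\Q$ is solvable.}
Given a network, turn each vertex with rule $Q$ into an agent with preference $P^Q$, using the bipartition to assign sides. For each edge, identify the two corresponding links term by term. For each unused port, the counterpart of the link is a new agent who finds only term $0$ acceptable. Give each vertex agent relays from $t$ to $s$ and from $o$ to $b$. This market lies in $\Dom(\Q)$, so it has a stable allocation.

At this allocation $o$ is available, so $b$ is available to a vertex agent exactly when that agent signs term $0$ of every link. Suppose that term $0$ of some link is not signed. A vertex agent at an end of this link does not hold $b$, so it is in no mode and uses the default order. Both ends then rank term $0$ first, and it blocks. Hence every term $0$ is signed.

By Lemma~\ref{lem:selector}(e), every vertex agent is now in some mode. On an edge, the two sets prescribed by these modes are disjoint, since a common term would block. By \eqref{eq:disjoint}, vectors $c$ that give rise to these modes form a solution.

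\medskip\noindent\textbf{If $\Q$ is solvable, then $\Dom(\Q)$ guarantees stability.}
Take any market in the domain. Call an agent \emph{special} if its preference is a copy of some $P^Q$ with $Q\in\Q$, and fix such a rule and bijection. By \eqref{eq:sub}, we may assume that all other agents are substitutable. Delete every contract that is irrelevant for one of its parties. Each special agent then chooses according to $P^Q$ among its remaining contracts.

\smallskip\noindent\emph{Step 1: choosing modes.}
Join two special agents by an edge if some contracts remain between them and these lie in a link of each agent. Two special agents who are not joined share at most one contract. Each link has a single counterpart, so we obtain a network over $\Q$. Take a solution. Apply Lemma~\ref{lem:link} to each edge, with the two entries that the solution places on it, and use the set $\Omega$ at unused ports. This gives each special agent $a$ a mode $m_a$ and singles out one contract on each edge. \emph{Set aside} the other contracts on edges, and let $X'$ be the set of contracts that remain.

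\smallskip\noindent\emph{Step 2: rejection maps.}
For a substitutable agent $a$ that is not special and $A\subseteq X'_a$, put $\rho_a(A)=A\setminus C_a(A)$. For a special agent, $A\subseteq X'_a$ and bits $\varepsilon^+,\varepsilon^-\in\{0,1\}$, let $\rho_a(A,\varepsilon^+,\varepsilon^-)$ consist of the members of $A$ among the following:
\begin{itemize}
\item $t$, if $\varepsilon^+=1$;
\item the contracts in $B\setminus J_{\{m_a\}}$, if $\varepsilon^+=1$ and $s\in A$;
\item the contracts in $B$, if $\varepsilon^-=1$;
\item $o$, if $A$ contains term $0$ of every link.
\end{itemize}
These maps are monotone in all arguments. A special agent never rejects a contract in one of its links.

Let $\gamma^+(A)$ and $\gamma^-(A)$ be the indicators of $B+t\subseteq A$ and of $s\in A$. Call the bits \emph{admissible for $A$} if
\[
\varepsilon^\pm\le\gamma^\pm(A),\qquad \varepsilon^+\varepsilon^-=0,\qquad\text{and}\qquad \varepsilon^\pm=\gamma^\pm(A)\ \text{ whenever }\gamma^+(A)\ne\gamma^-(A).
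\]
With admissible bits, the unrejected part of $A\cap J$ is as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$(\gamma^+,\gamma^-)$ & $(\varepsilon^+,\varepsilon^-)$ & Unrejected part of $A\cap J$\\\hline
$(0,0)$ & $(0,0)$ & $A\cap J$\\
$(1,0)$ & $(1,0)$ & $B$\\
$(0,1)$ or $(1,1)$ & $(0,1)$ & $A\cap\{s,t\}$\\
$(1,1)$ & $(0,0)$ & $J$\\
$(1,1)$ & $(1,0)$ & $J_{\{m_a\}}$\\\hline
\end{tabular}
\end{center}
By Lemma~\ref{lem:selector}, it is always a local choice from $A\cap J$. It leaves the agent either in mode $m_a$ or in no mode.

\smallskip\noindent\emph{Step 3: a fixed point.}
We claim that there are sets $A_a\subseteq X'_a$ and admissible bits such that the resulting rejected sets $R_a$ satisfy
\begin{equation}\label{eq:fixed}
x\in A_a\iff x\notin R_{a'}
\end{equation}
whenever $x\in X'$, $a$ is one of its parties, and $a'$ is the other.

Extend each monotone Boolean function $\varphi$ of $n$ bits to the continuous function
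\[
\bar\varphi(z)=\max\Big\{\min_{j\in U}z_j:\ U\subseteq\{1,\dots,n\},\ \varphi(U)=1\Big\},\qquad z\in[0,1]^n,
\]
where an empty maximum is $0$ and an empty minimum is $1$. For $\tau\in(0,1)$, monotonicity gives
\begin{equation}\label{eq:level}
\bar\varphi(z)>\tau\iff\varphi(\{j:z_j>\tau\})=1 .
\end{equation}
Let $\bar\rho_{a,x}$ be the extension of the indicator of $x\in\rho_a(\cdot)$.

Take variables $z_a\in[0,1]^{X'_a}$ for all agents and $\theta_a\in[-1,1]$ for special agents, and write $\theta_a^\pm=\max\{\pm\theta_a,0\}$. Consider the continuous self-map of this box given by
\begin{align*}
z_{a,x}&\longmapsto 1-\bar\rho_{a',x}(z_{a'},\theta^+_{a'},\theta^-_{a'}),\\
\theta_a&\longmapsto\text{the point of }[-\bar\gamma^-(z_a),\,\bar\gamma^+(z_a)]\text{ nearest to }\theta_a+\bar\gamma^+(z_a)-\bar\gamma^-(z_a).
\end{align*}
Here $a'$ is the other party to $x$, and the arguments $\theta^\pm_{a'}$ are absent if $a'$ is not special. By Brouwer's theorem the map has a fixed point. At this point $\theta_a^\pm\le\bar\gamma^\pm(z_a)$. Moreover, $\theta_a=\bar\gamma^+(z_a)$ if $\bar\gamma^+(z_a)>\bar\gamma^-(z_a)$, and $\theta_a=-\bar\gamma^-(z_a)$ if the reverse strict inequality holds.

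Choose $\tau\in(0,1)$ such that no $z_{a,x}$ equals $\tau$ or $1-\tau$. Put $\tau_a=\tau$ for hospitals and $\tau_a=1-\tau$ for doctors. Let $A_a=\{x:z_{a,x}>\tau_a\}$, and let $\varepsilon_a^\pm=1$ exactly when $\theta_a^\pm>\tau_a$. By \eqref{eq:level} and the properties of $\theta_a$, these bits are admissible for $A_a$. Also, $x\in A_a$ exactly when $\bar\rho_{a',x}<\tau_{a'}$, and $\bar\rho_{a',x}\ne\tau_{a'}$ by the choice of $\tau$. With \eqref{eq:level}, this gives \eqref{eq:fixed}.

\smallskip\noindent\emph{Step 4: stability.}
Let $Y$ be the set of contracts in $X'$ that neither party rejects. By \eqref{eq:fixed}, $Y_a=A_a\setminus R_a$ for every agent. For an agent that is not special, this set is $C_a(A_a)$, which is feasible. Two special agents share at most one contract of $X'$. Hence $Y$ is an allocation.

If $a$ is special, $A_a$ and $Y_a$ agree on each link, so $A_a$ has at most one contract in it. By Step~2 and Lemma~\ref{lem:layer}, $Y_a\in L_a(A_a)$. This also holds for the other agents. So every $Y_a$ is acceptable. A contract in $X'\setminus Y$ lies in $R_a\subseteq A_a$ for one of its parties, and therefore does not block.

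Finally, let $y$ be a contract that was set aside on an edge, and let $x$ be the contract singled out there. Neither party rejects $x$, so $x\in Y$. Each party $a$ is in mode $m_a$ or in no mode. By Lemma~\ref{lem:layer}, $y$ could block only if it threatened $x$ for both parties, which Lemma~\ref{lem:link} excludes. Thus $Y$ is stable.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:undecidable}}\label{app:undecidable}

A \emph{trellis automaton} consists of a finite set $\Sigma$, disjoint subsets of \emph{initial} and \emph{accepting} symbols, and a map $f:\Sigma^2\to\Sigma$. The \emph{value} of a one-letter word is its letter. The value of a longer word is $f(\alpha,\beta)$, where $\alpha$ is the value of the word without its last letter and $\beta$ is the value of the word without its first letter. A word of initial symbols is \emph{accepted} if its value is accepting. The following fact is known \citep[see][]{CGS}. We include a proof for completeness.

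\begin{lemma}\label{lem:trellis}
It is undecidable whether a trellis automaton accepts some word.
\end{lemma}
\begin{proof}
Take a Turing machine with a two-way infinite tape whose initial state is not its halting state. Let $\Gamma$ be the set of possible contents of a tape cell, including the state when the head is there. Let $g:\Gamma^3\to\Gamma$ give the content of a cell after one step from the contents of that cell and its two neighbors, with arbitrary values if several heads are present. On $\Gamma\cup\Gamma^2$ put $f(\alpha,\beta)=(\alpha,\beta)$ and $f((\alpha,\beta),(\beta',\delta))=g(\alpha,\beta,\delta)$, with arbitrary values on mixed pairs. The value of a word of length $2n+1$ with one head is then the content of its middle cell after $n$ steps.

Add two components to each symbol, recording the last letter of the word and whether the word has zero, one or several heads. Both are determined by the two arguments of $f$. The initial symbols are a blank cell, and a blank cell with the head in its initial state. A symbol is accepting if it records exactly one head and its first component is a cell with the halting state. Some word is accepted exactly when the machine halts on the blank tape.
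\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Given a trellis automaton, we construct a rule $Q$ such that $\{Q\}$ is solvable exactly when no word is accepted. Theorem~\ref{thm:simulation} and Lemma~\ref{lem:trellis} then give the result.

Call the numbers $1,\dots,161$ \emph{colors}, and let
\[
M=\{\bot\}\cup\big(\Sigma\times\{1,\dots,161\}\times\{0,\dots,161\}^2\big)
\]
be the set of \emph{messages}. Put $N=2|M|^2-1$. Identify $\{0,\dots,N\}$ with $M\times M\times\{+,-\}$ so that $c\mapsto N-c$ becomes $(\sigma,\sigma',\pm)\mapsto(\sigma',\sigma,\mp)$. This is possible because both maps are involutions without fixed points on sets of equal size. Read the entry $(\sigma,\sigma',\pm)$ as ``send $\sigma$ and receive $\sigma'$''. Our rules place no restriction on signs, so the condition on an edge amounts to each end receiving what the other sends.

Each rule has four ports and requires the same message to be sent on all of them.
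\begin{itemize}
\item For each initial symbol $\alpha$ there is a \emph{leaf rule}. A leaf sends $(\alpha,\kappa,0,0)$ for some color $\kappa$, whatever it receives.
\item There is one \emph{cell rule}. Suppose that a cell receives $(\alpha,\kappa_1,\cdot,\delta)$ on port $1$ and $(\beta,\kappa_2,\delta,\cdot)$ on port $2$, with the same $\delta$. If $f(\alpha,\beta)$ is accepting, no vector is allowed. If not, the cell sends $(f(\alpha,\beta),\kappa,\kappa_1,\kappa_2)$ for some color $\kappa$. For every other pair of messages on ports $1$ and $2$, it sends $\bot$.
\end{itemize}
Call the neighbors of a cell at ports $1$ and $2$ its \emph{left} and \emph{right parents}.

\medskip\noindent\textbf{Case 1: some word $\alpha_1\cdots\alpha_n$ is accepted.}
Then $n\ge2$. Take a vertex for each interval $[i,j]\subseteq[1,n]$. The vertex $[i,i]$ is a leaf for $\alpha_i$. For $i<j$, the vertex $[i,j]$ is a cell, with port $1$ joined to port $3$ of $[i,j-1]$ and port $2$ joined to port $4$ of $[i+1,j]$. This graph is simple, and it is bipartite by the parity of $j-i$.

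In any solution, by induction on $j-i$, each cell sends the value of its subword, a color, and the colors of its parents. Indeed, the two entries $\delta$ that it receives are both $0$ or both the color of $[i+1,j-1]$. The cell $[1,n]$ then has no allowed vector. So this network has no solution.

\medskip\noindent\textbf{Case 2: no word is accepted.}
Take any network. Degrees are at most $4$, so each vertex has at most $4+12+36+108=160$ other vertices within distance $4$. Color the vertices greedily so that distinct vertices within distance $4$ have different colors.

Define the \emph{sound} vertices inductively. Leaves are sound. A cell is sound if it has a sound left parent $p$ and a sound right parent $q$, and either both are leaves, or both are cells and the right parent of $p$ is the left parent of $q$. By induction, each sound vertex spells a word of initial symbols. A leaf spells its symbol. A cell spells the word whose longest proper prefix and suffix are spelled by $p$ and $q$; this word exists by the condition on their parents.

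Let each sound vertex send the value of its word, its own color, and the colors of its parents, with $0,0$ for a leaf. Let all other vertices send $\bot$, and let unused ports receive $\bot$. Sound vertices obey their rules, because no word is accepted. Now consider a cell that is not sound. If it receives $\bot$ on port $1$ or $2$, it obeys its rule. Otherwise both its parents are sound. Then either exactly one of them is a leaf, or the right parent of the first and the left parent of the second are distinct vertices within distance $4$. In both cases the two entries $\delta$ differ, so sending $\bot$ is correct. The network therefore has a solution.

\medskip
It remains to pass from this finite family to a single rule. Let $Q$ be the Cartesian product of its rules. A network over $\{Q\}$ splits into a network over the factors, with one vertex for each factor, and a solution of the latter solves the former. Conversely, a network over the factors becomes a network over $\{Q\}$ when the ports of the other factors are left unused, and a solution of the latter restricts to a solution of the former. So $\{Q\}$ is solvable exactly when the family is, that is, exactly when no word is accepted.
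\end{proof}

\begin{thebibliography}{99}

\bibitem[Bando et~al.(2021)]{BHZ}
Bando, K., T.~Hirai and J.~Zhang (2021). Substitutes and stability for many-to-many matching with contracts. \emph{Games and Economic Behavior} 129, 503--512.

\bibitem[Blair(1988)]{Blair}
Blair, C. (1988). The lattice structure of the set of stable matchings with multiple partners. \emph{Mathematics of Operations Research} 13, 619--628.

\bibitem[Culik et~al.(1984)]{CGS}
Culik~II, K., J.~Gruska and A.~Salomaa (1984). Systolic trellis automata, I and II. \emph{International Journal of Computer Mathematics} 15, 195--212, and 16, 3--22.

\bibitem[Dietrich(1987)]{Dietrich}
Dietrich, B.~L. (1987). A circuit set characterization of antimatroids. \emph{Journal of Combinatorial Theory, Series B} 43, 314--321.

\bibitem[Do\u{g}an and Erdil(2026)]{DE}
Do\u{g}an, B. and A.~Erdil (2026). Matching with attributes. arXiv:2612.39028.

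\bibitem[Fleiner(2003)]{Fleiner}
Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 103--126.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D. and L.~S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

\bibitem[Gui\~naz\'u et~al.(2026)]{GJMNO}
Gui\~naz\'u, N., N.~Juarez, P.~Manasero, P.~Neme and J.~Oviedo (2026). Pseudo-substitutability: A maximal domain for pairwise stability in matching markets with contracts. arXiv:2604.18299.

\bibitem[Hatfield and Kojima(2008)]{HK08}
Hatfield, J.~W. and F.~Kojima (2008). Matching with contracts: Comment. \emph{American Economic Review} 98, 1189--1194.

\bibitem[Hatfield and Kojima(2010)]{HK10}
Hatfield, J.~W. and F.~Kojima (2010). Substitutes and stability for matching with contracts. \emph{Journal of Economic Theory} 145, 1704--1723.

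\bibitem[Hatfield and Kominers(2017)]{HKom17}
Hatfield, J.~W. and S.~D. Kominers (2017). Contract design and stability in many-to-many matching. \emph{Games and Economic Behavior} 101, 78--97.

\bibitem[Hatfield and Kominers(2019)]{HKom19}
Hatfield, J.~W. and S.~D. Kominers (2019). Hidden substitutes. Working paper.

\bibitem[Hatfield et~al.(2021)]{HKW}
Hatfield, J.~W., S.~D. Kominers and A.~Westkamp (2021). Stability, strategy-proofness, and cumulative offer mechanisms. \emph{Review of Economic Studies} 88, 1457--1502.

\bibitem[Hatfield and Milgrom(2005)]{HM}
Hatfield, J.~W. and P.~R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

\bibitem[Hirata and Kasuya(2026)]{HirKas}
Hirata, D. and Y.~Kasuya (2026). Strong observable substitutability and the cumulative offer mechanism. arXiv:2608.27784.

\bibitem[Kelso and Crawford(1982)]{KC}
Kelso, A.~S. and V.~P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504.

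\bibitem[Klaus and Walzl(2009)]{KW}
Klaus, B. and M.~Walzl (2009). Stable many-to-many matchings with contracts. \emph{Journal of Mathematical Economics} 45, 422--434.

\bibitem[Mayr and Subramanian(1992)]{MS}
Mayr, E.~W. and A.~Subramanian (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences} 44, 302--323.

\bibitem[Naor and Stockmeyer(1995)]{NS}
Naor, M. and L.~Stockmeyer (1995). What can be computed locally? \emph{SIAM Journal on Computing} 24, 1259--1277.

\end{thebibliography}

\end{document}
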